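# Switched Max-Plus Linear-Dual Inequalities: Cycle Time Analysis Beyond Fixed Periodic Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switched max-plus linear-dual inequalities (SLDIs) describe processes with time windows and several modes of operation. Zorzenon, Komenda and Raisch computed the cycle times of an SLDI with $n$ events in time $O(|v|n^3+n^4)$, assuming one fixed periodic schedule $v^\omega$. We extend their result to the set of all schedules generated by a finite automaton. When the schedule is revealed step by step, we decide bounded consistency and compute the cycle times in strongly polynomial time. For one periodic schedule our bound is $O((g+\log n)n^3)$, where $g\le 2|v|$ is the size of a compressed description of $v$ and can be logarithmic in $|v|$. When the generated schedule is announced in advance, we solve both problems in time exponential only in $n$, and show that bounded consistency is PSPACE-complete for integer data. Finally, we answer a question of the same authors: for integer data, the existence of a schedule under which an SLDI is boundedly consistent is decidable for $n\le2$ and undecidable for every fixed $n\ge3$.

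## 1. Introduction

SLDIs were introduced in [1] to model plants, such as multi-product processing networks, whose time-window constraints depend on the product being handled. The main result of [1] concerns a fixed periodic schedule $v^\omega$. It states that bounded consistency is equivalent to the existence of a periodic trajectory, and that all cycle times can be found in time $O(|v|n^3+n^4)$. The journal version [2] has the same bound and also treats fixed intermittently periodic schedules. In many plants, however, the order of products is dictated by demand.

In this paper, the schedule is any one generated by an automaton with nodes $Q$ and arcs $E$, whose arcs are labeled by finite subschedules. The setting of [1] is the automaton with a single loop. The labels are given in compressed form, of total size $g$. Our main result, Theorem 4, decides bounded consistency and computes the cycle times that can be guaranteed. It takes time

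- $O(gn^3+|Q||E|n^5)$ if event times must be chosen without knowing future arcs;
- $O((g+\log n)n^3)$ in the setting of [1];
- $O(gn^3+27^n|Q||E|)$ if all future arcs are known. For integer data, this decision problem is PSPACE-complete.

Theorem 12 treats the case in which the schedule can be chosen freely, a problem left open in [1]. For integer data, it is undecidable exactly from three events on.

The second bound replaces the term $n^4$ of [1] by $n^3\log n$. For a fixed number of batches, as in $v=\mathsf a^p\mathsf b^q$, it also makes the dependence on $|v|$ logarithmic. Recent shortest path algorithms [3] test one candidate period in time almost linear in the size of the unrolled constraint graph. We claim no advantage over them for incompressible $v$, but every method that unrolls $v$ needs time $\Omega(|v|)$.

Several ingredients come from earlier work. Without upper time bounds, worst-case cycle times over regular sets of schedules go back to Gaubert [4]. Our fixed-point iteration is a branching version of a matrix sequence due to Declerck. Zorzenon and Raisch used that sequence to decide consistency of P-time event graphs in time $O(n^5)$ [5]; see also [6] on controlled invariance. Our cycle time formulas extend those of [7], and the bound on the number of iterations adapts the generalized Bellman–Ford principle of Gawlitza and Seidl and of [8]. Repeated squaring of difference constraints is used in [9] to decide termination. The graphs of Section 3.4 are related to the zigzag automata of [10]. The two information patterns parallel dynamic and weak consistency of finite temporal networks [11].

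### Notation

We write $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$ and $\mathbb R_{\min}=\mathbb R\cup\{\infty\}$, and $A^\sharp=-A^\intercal$. The order $\preceq$ is entrywise. Products involving matrices are max-plus products. Arithmetic on scalars and the inner product $f\cdot x$ are conventional, and $\lambda+x$ adds $\lambda$ to every entry of $x$. The *shape* of a vector $x$ is $x-x_1$. Running times count arithmetic operations and comparisons.

## 2. Preliminaries

### 2.1 Max-plus algebra and precedence graphs

Let $(A\oplus B)_{ij}=\max(A_{ij},B_{ij})$ and $(AB)_{ij}=\max_k(A_{ik}+B_{kj})$, with $-\infty$ absorbing. The neutral matrices are $\mathcal E$ and $E_\otimes$, and $A^*=\bigoplus_{k\ge0}A^k$. We say that $A^*$ *converges* if it has no entry $+\infty$.

The precedence graph $\mathcal G(A)$ of $A\in\mathbb R_{\max}^{n\times n}$ has an arc $j\to i$ of weight $A_{ij}$ for every finite entry. Its maximum circuit mean is $\operatorname{mcm}(A)$, which is $-\infty$ if there is no circuit. Put
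$$Z(A)=\{x\in\mathbb R^n\mid x\succeq Ax\}.$$
This set is closed, convex and invariant under adding a scalar. If the finite entries of $A$ are integers, it is also invariant under rounding all entries down. We use two standard facts [12].

- $Z(A)\ne\emptyset$ iff $\mathcal G(A)$ has no positive circuit iff $A^*$ converges. In that case $A^*=(E_\otimes\oplus A)^n$ and $Z(A)=\{x\in\mathbb R^n\mid x=A^*x\}$. The test and the star take time $O(n^3)$.
- For real $\lambda$, the inequality $Aa\preceq\lambda+a$ has a real solution iff $\lambda\ge\operatorname{mcm}(A)$.

Karp's algorithm [13] computes the maximum circuit mean of a graph in time $O(\text{nodes}\times\text{arcs})$.

**Proposition 1.** *Let $A^*$ converge, let $\kappa\ge0$ be its largest entry, and let $J$ be a non-empty set of indices. The projection of $Z(A)$ on $J$ is $Z((A^*)_{JJ})$. Every $y$ in this projection extends to some $x\in Z(A)$ with entries in $[\min y-\kappa,\max y+\kappa]$. Moreover, $(A^*)_{ij}=\inf\{x_i-x_j\mid x\in Z(A)\}$.*

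*Proof.* One inclusion follows from $x=A^*x$. Conversely, extend $y\in Z((A^*)_{JJ})$ to a vector $\eta$ equal to $\min y-\kappa$ outside $J$. Then $x=A^*\eta$ lies in $Z(A)$, agrees with $y$ on $J$, and satisfies the bounds. The last claim follows by taking $J=\{i,j\}$. ∎

### 2.2 Switched max-plus linear-dual inequalities

An SLDI has a finite set $\Sigma$ of modes, with matrices $A^0_{\mathsf z},A^1_{\mathsf z}\in\mathbb R_{\max}^{n\times n}$ and $B^0_{\mathsf z},B^1_{\mathsf z}\in\mathbb R_{\min}^{n\times n}$ for each $\mathsf z\in\Sigma$. A (consistent) *trajectory* under a schedule $w\in\Sigma^\omega$ is a sequence of daters $\xi(0),\xi(1),\ldots\in\mathbb R^n$ such that, for all $k\ge1$,
$$
(\xi(k-1),\xi(k))\in Z(T_{w_k}),\qquad
T_{\mathsf z}=\begin{bmatrix}A^0_{\mathsf z}\oplus B^{0\sharp}_{\mathsf z}&B^{1\sharp}_{\mathsf z}\\ A^1_{\mathsf z}&\mathcal E\end{bmatrix}.\tag{1}
$$
These are the inequalities of [1], with upper bounds rewritten as lower bounds.

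A trajectory is *delay-bounded* if the differences $\xi_i(k)-\xi_j(k)$ are bounded. If such a trajectory exists, the SLDI is *boundedly consistent* under $w$. A trajectory under $v^\omega$ is *$v$-periodic* with period $\lambda\in\mathbb R$ if $\xi(k+|v|)=\lambda+\xi(k)$ for all $k$.

We do not require daters to be non-decreasing; replacing $A^1_{\mathsf z}$ by $A^1_{\mathsf z}\oplus E_\otimes$ enforces this. For periodic trajectories, the weaker monotonicity convention of [1] amounts to $\lambda\ge0$. Accordingly, the set $\Lambda^v_{\rm SLDI}$ computed in [1] is the set of non-negative periods.

For a non-empty string $u$, let $R_u$ be the set of pairs $(\xi(0),\xi(|u|))$ of finite trajectories under $u$. A *straight-line program* of size $g$ is a list of $g$ strings, each given as a mode or as the concatenation of two earlier strings. Every $v$ has such a program with $g\le2|v|$.

**Proposition 2.** *In total time $O(gn^3)$ one can find, for every string $u$ of the program, either that $R_u=\emptyset$ or a matrix $T_u\in\mathbb R_{\max}^{2n\times2n}$ with $R_u=Z(T_u)\ne\emptyset$. For concatenations, $T_u=T_u^*$.*

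*Proof.* For modes use (1). The relation $R_{uu'}$ is the composition of $R_u$ and $R_{u'}$. If both are non-empty, place $T_u$ on blocks 1, 2 and $T_{u'}$ on blocks 2, 3 of a $3n\times3n$ matrix, taking maxima where they overlap. If its star diverges, then $R_{uu'}=\emptyset$. Otherwise, by Proposition 1, restrict the star to blocks 1 and 3. A principal submatrix of a star is its own star. ∎

An entry of a product or of a convergent star is a sum of $O(n)$ earlier numbers. Hence, for rational data, polynomially many such operations produce numbers of polynomial length.

## 3. Schedules generated by an automaton

### 3.1 General description

**Definition 3.** A *schedule automaton* $\mathcal H=(Q,E,q_0)$ is a finite directed graph, with loops and parallel arcs allowed, in which each arc $e$ carries a non-empty string of modes $v_e$. Every node is reachable from $q_0$ and has an outgoing arc. A *run* is an infinite path $e_1e_2\ldots$ from $q_0$; it generates the schedule $v_{e_1}v_{e_2}\cdots$.

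A *policy* assigns to every run a trajectory under the generated schedule. Its *samples* are $x(k)=\xi(|v_{e_1}\cdots v_{e_k}|)$, for $k\ge0$. The policy

- is *causal* if the trajectory up to and including $x(k)$ depends only on $e_1,\ldots,e_k$;
- is *delay-bounded* if its trajectories are, with one bound for all runs;
- has *pace* $[\beta,\alpha]$, for reals $\beta\le\alpha$, if there is $c$ such that $k\beta-c\le x_i(k)\le k\alpha+c$ for all runs, all $i$ and all $k$.

A *cycle time* of a class of policies is a real $\lambda$ such that the class contains a delay-bounded policy of pace $[\lambda,\lambda]$.

Arbitrary switching corresponds to one node with a loop for each mode. A finite look-ahead is modeled by storing the announced modes in the nodes. Intervals are needed in the definition of pace: two freely switched modes of fixed durations 1 and 2 allow pace $[1,2]$, but no cycle time.

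The role of periodic trajectories is taken by *finite-state* policies. These are causal policies implemented by a finite deterministic automaton that reads the run. Its state after $k$ arcs determines the shape of $x(k)$. Together with $e_{k+1}$, it determines the daters up to the next sample, relative to $x_1(k)$. Such policies are delay-bounded.

**Theorem 4.** *Consider an SLDI with $n$ events and a schedule automaton whose labels belong to a straight-line program of size $g$. Take either the class of causal policies or the class of all policies. If the class contains a delay-bounded policy, there are $\lambda_{\min}\in\mathbb R_{\max}$ and $\lambda_{\max}\in\mathbb R_{\min}$ such that, for all reals $\beta\le\alpha$, it contains a delay-bounded policy of pace $[\beta,\alpha]$ if and only if*
$$\alpha\ge\lambda_{\min}\quad\text{and}\quad\beta\le\lambda_{\max}.\tag{2}$$
*In particular, its cycle times form the set $[\lambda_{\min},\lambda_{\max}]\cap\mathbb R$. Existence can be decided, and the two thresholds computed, within the following bounds.*

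*(a) For causal policies, in strongly polynomial time $O(gn^3+|Q||E|n^5)$. A delay-bounded causal policy exists iff a finite-state policy does.*

*(b) For a single loop labeled $v$, where the classes coincide, in strongly polynomial time $O((g+\log n)n^3)$. The cycle times are the periods of $v$-periodic trajectories, so the non-negative ones form $\Lambda^v_{\rm SLDI}$.*

*(c) For all policies, in time $O(gn^3+27^n|Q||E|)$. A delay-bounded policy exists iff the SLDI is boundedly consistent under every generated schedule. For integer data, deciding this is PSPACE-complete, even for arbitrary switching among three modes.*

The three parts are proved in Sections 3.2–3.4. We first eliminate the daters between samples. If some $R_{v_e}$ is empty, there is no policy. Otherwise, Proposition 2 provides matrices
$$T_e=T_{v_e}=\begin{bmatrix}C_e&P_e\\ I_e&D_e\end{bmatrix}$$
with $n\times n$ blocks. Let $W\ge0$ bound the absolute values of their finite entries.

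A *sampled policy* assigns to every run a sequence with $(x(k-1),x(k))\in Z(T_{e_k})$ for all $k\ge1$. Causality and pace are defined as before. For $M\ge0$, let $T^M_e$ be the entrywise maximum of $T_e$ and $-M$. A sampled policy is *tight* if it also satisfies the constraints of the matrices $T_e^M$ for some $M$. This means that the $2n$ entries of any two consecutive samples are within $M$ of each other.

**Proposition 5.** *Every tight sampled policy extends to a delay-bounded policy. If a delay-bounded policy exists, so does a tight sampled policy. Both constructions preserve causality.*

*Proof.* For the first claim, apply Proposition 1 to the system (1) along each $v_e$, with $J$ indexing the first and last daters.

For the second, let $d$ be the delay bound and $\hat x(k)$ the shape of $x(k)$. The reals $t$ with $(\hat x(k-1),t+\hat x(k))\in Z(T_{e_k})$ form a non-empty closed interval. Its finite endpoints have absolute value at most $W+2d$. Let $t_k$ be its point nearest to $0$. The samples $t_1+\dots+t_k+\hat x(k)$ form a tight sampled policy. ∎

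### 3.2 Analysis of causal policies

The next two propositions hold for arbitrary matrices $T_e\in\mathbb R_{\max}^{2n\times 2n}$. For a family $S=(S_q)_{q\in Q}$ of $n\times n$ matrices and an arc $e:q\to r$, define
$$
U_e(S)=(D_e\oplus S_r)^*,\qquad
\Phi(S)_q=\bigoplus_{e\text{ leaving }q}\big(C_e\oplus P_eU_e(S)I_e\big).
$$
Call $S$ a *certificate* if $\Phi(S)\preceq S$ and the stars $S_{q_0}^*$ and $U_e=U_e(S)$ all converge. A certificate defines two matrices of order $|Q|n$, with blocks
$$
\mathbf I_{rq}=\bigoplus_{e:q\to r}U_eI_e,\qquad
\mathbf P_{qr}=\bigoplus_{e:q\to r}P_eU_e .
$$
We consider reals $\beta\le\alpha$ such that
$$\alpha\ge\operatorname{mcm}(\mathbf I),\qquad \beta\le-\operatorname{mcm}(\mathbf P).\tag{3}$$
Such reals always exist.

**Proposition 6.** *Let $S$ be a certificate and let $\beta\le\alpha$ satisfy (3). Every $x(0)\in Z(S_{q_0})$ is the initial sample of a causal sampled policy of pace $[\beta,\alpha]$.*

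*Proof.* By (3), there are real vectors $a_q,b_q$ such that, for every $e:q\to r$,
$$U_eI_ea_q\preceq\alpha+a_r,\qquad \beta+P_eU_eb_r\preceq b_q .$$
Subtract a common scalar from all $b_q$ so that $b_{q_0}\preceq x(0)$. Then add a common scalar to all $a_q$ so that $x(0)\preceq a_{q_0}$ and $U_eb_r\preceq a_r$ for every $e:q\to r$. When $e_{k+1}=e:q\to r$, apply the feedback
$$x(k+1)=U_e\Big(I_ex(k)\oplus\big((k+1)\beta+b_r\big)\Big).\tag{4}$$
We show by induction that, at the node $q$ reached after $k$ arcs,
$$x(k)\in Z(S_q),\qquad k\beta+b_q\preceq x(k)\preceq k\alpha+a_q .$$

Write $x=x(k)$ and $y=x(k+1)$. From (4), $y$ is real, $y\in Z(D_e\oplus S_r)$, $y\succeq I_ex$, and $y\succeq(k+1)\beta+b_r$. Since $\beta\le\alpha$,
$$y\preceq(k\alpha+U_eI_ea_q)\oplus\big((k+1)\beta+U_eb_r\big)\preceq(k+1)\alpha+a_r .$$
This completes the induction. The two remaining constraints of $T_e$ hold because $C_ex\preceq S_qx\preceq x$ and
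$$P_ey=P_eU_eI_ex\oplus\big((k+1)\beta+P_eU_eb_r\big)\preceq S_qx\oplus(k\beta+b_q)\preceq x.\qquad∎$$

Let $S^{(0)}_q=\mathcal E$ and $S^{(t+1)}=\Phi(S^{(t)})$. This sequence is non-decreasing, since $\Phi$ is monotone. Put $N=|Q|n^2$.

**Proposition 7.** *If a causal sampled policy exists, then $S=S^{(N)}$ is a certificate and $\Phi(S)=S$. If that policy has pace $[\beta,\alpha]$, then (3) holds for $S$.*

*Proof.* We claim that every sample $x$ taken at a node $q$ satisfies $x\succeq S_q^{(t)}x$ for all $t$. This is trivial for $t=0$. Assume it for $t$, and let $y$ be the sample that follows $x$ along $e:q\to r$. Then $y\succeq(D_e\oplus S_r^{(t)})y$. Hence $U_e(S^{(t)})$ converges and
$$y=U_e(S^{(t)})\,y\succeq U_e(S^{(t)})I_ex,\qquad x\succeq C_ex\oplus P_ey.\tag{5}$$
By causality, the same $x$ serves all arcs leaving $q$, which gives the claim for $t+1$. Every node is reachable, so the entries of $S^{(t)}$ are bounded above uniformly in $t$. Also, $(S^{(t)}_{q_0})^*$ converges.

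Next we prove $S^{(N+1)}=S^{(N)}$. After expanding stars and products, each of the $N$ entries of $\Phi(S)$ is a supremum of *monomials*. A monomial is a real constant plus a finite sum of entries of $S$. A *derivation* of an entry is a finite tree defined recursively: the root carries the entry and one of its monomials, and has one child derivation for each occurrence of an entry in that monomial. Its weight is the sum of all its constants. By induction, an entry of $S^{(t)}$ is the supremum of the weights of its derivations having at most $t$ vertices on every branch.

On a branch with more than $N$ vertices, some entry occurs twice. Let $\delta$ be the weight of the subtree at the upper occurrence minus that at the lower one. If $\delta>0$, repeating the part between them makes this entry of $S^{(t)}$ unbounded in $t$, a contradiction. Thus replacing the upper subtree by the lower one gives a smaller derivation of no smaller weight. Repeating this replacement proves the equality, so $S$ is a certificate.

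Finally, (5) gives $y\succeq U_eI_ex$ and $x\succeq P_eU_ey$. Take a circuit of $\mathcal G(\mathbf I)$ through a node $(q,i)$, of length $\ell$ and weight $\Omega$. Choosing arcs $e$ that attain its arc weights gives a closed path of $\mathcal H$. Along a run that reaches $q$ and then repeats this path, $x_i$ increases by at least $\Omega$ in each repetition. Hence $\Omega/\ell\le\alpha$. A circuit of $\mathcal G(\mathbf P)$, read backwards, gives in the same way an increase of at most $-\Omega$. Hence $\beta\le-\Omega/\ell$. ∎

These propositions lead to the following procedure.

**Algorithm 1** (causal cycle times)

1. Compute $S^{(N)}$ from the matrices $T_e^M$, treating $M$ as a symbolic large number.
2. If a star diverges, or $S^{(N)}$ is not a certificate for these matrices, return "no delay-bounded causal policy".
3. Compute $S^{(N)}$, $\mathbf I$ and $\mathbf P$ from the matrices $T_e$.
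4. Return $\lambda_{\min}=\operatorname{mcm}(\mathbf I)$ and $\lambda_{\max}=-\operatorname{mcm}(\mathbf P)$.

*Proof of Theorem 4(a).*

*Existence.* By Propositions 5–7, a delay-bounded causal policy exists iff the test in line 2 is passed for all sufficiently large real $M$. Every finite number in lines 1–2 has the form $p-sM$, with $p$ real and $s$ a non-negative integer. Compare such numbers lexicographically by $(-s,p)$. Only finitely many comparisons are made, so this reproduces the computation for all sufficiently large $M$.

*Running time.* There are $O(N)$ evaluations of $\Phi$, each costing $O(|E|n^3)$. Line 4 costs $O(|Q||E|n^3)$. Adding the cost of Proposition 2 gives the stated bound.

*Thresholds.* Necessity of (2) is Proposition 7. For sufficiency, let $\mathbf I^M$ and $\mathbf P^M$ be obtained from the $T^M_e$, for large $M$. All stars involved converge, so they are finite powers. The entries of $\mathbf I^M$ and $\mathbf I$ are therefore values of the same max-plus polynomials, at $T^M_e$ and $T_e$ respectively. Expanding these polynomials shows that each entry of $\mathbf I^M$ either equals that of $\mathbf I$ or is at most $c-M$, with $c$ independent of $M$.

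The mean of an elementary circuit that uses an entry of the second kind tends to $-\infty$ as $M$ grows. The same holds for $\mathbf P^M$. Thus any reals $\beta\le\alpha$ satisfying (2) satisfy (3) for $\mathbf I^M$ and $\mathbf P^M$, once $M$ is large. Propositions 6 and 5 give the required policy.

*Finite-state policies.* Fix a real $M$ that passes the test, and let $\theta$ be the real vector of all entries of all $T_e^M$.

If $\theta$ is rational, rescale it to be integer and round a causal sampled policy down. Since all entries of $\theta$ are finite, only finitely many pairs (node, shape) occur. For each such pair and each outgoing arc, keep one of the moves made by the policy. This gives a finite-state sampled policy.

For general $\theta$, the outcomes of the comparisons in the test are finitely many homogeneous linear equations and strict inequalities in $\theta$, with integer coefficients. They define a relatively open subset of a rational subspace. Hence $\theta$ is a convex combination of finitely many rational vectors that also pass the test. Take the same convex combination of their finite-state sampled policies. It satisfies the constraints for $\theta$, which are jointly linear in $\theta$ and the samples, and the product automaton implements it.

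In both cases, fix the intermediate daters once for each of the finitely many moves. ∎

### 3.3 Improved algorithm for periodic schedules

Let $\mathcal H$ be a single loop labeled $v$, and drop the indices $q$ and $e$. The $N=n^2$ iterations of $\Phi$ can now be replaced by doubling. Let $m$ be the least power of two with $m\ge\max(2,n^2)$. Proposition 2 computes $T_v$ and $T_{v^m}$ in time $O((g+\log n)n^3)$. If $R_{v^m}=\emptyset$, there is no trajectory. Otherwise, let $\tilde S$ be the upper left block of $T_{v^m}$.

**Proposition 8.** *A trajectory under $v^\omega$ exists iff $\tilde S$ is a certificate. In that case $U(\tilde S)=U(S^{(N)})$.*

*Proof.* Sufficiency is Proposition 6. Suppose that a trajectory exists, and let $S=S^{(N)}=S^{(m)}$. By Proposition 1, $Z(\tilde S)$ is the set of initial daters of finite trajectories under $v^m$.

This set contains $Z(S)$ by Proposition 6. It is contained in $Z(S^{(m)})$, because the induction (5) up to $t=m$ uses only the next $m$ samples. The last claim of Proposition 1 now gives $\tilde S=S^*$. Since $(D\oplus S^*)^*=(D\oplus S)^*$, we obtain $U(\tilde S)=U(S)$ and $\Phi(\tilde S)=S\preceq\tilde S$. ∎

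*Proof of Theorem 4(b).* In further time $O(n^3)$, test whether $\tilde S$ is a certificate. If it is, compute
$$\lambda_{\min}=\operatorname{mcm}\big((D\oplus\tilde S)^*I\big),\qquad \lambda_{\max}=-\operatorname{mcm}\big(P(D\oplus\tilde S)^*\big).$$
These are the values in line 4 of Algorithm 1. By Propositions 6–8, a sample sequence of pace $[\lambda,\lambda]$ exists iff $\lambda_{\min}\le\lambda\le\lambda_{\max}$. Such a sequence is tight.

Now take any tight sample sequence. The vectors $(x(k),x(k+1))-x_1(k)$ are bounded and lie in the closed convex set $R_v$. Their averages over $0\le k<L$ therefore have a limit point $(x,y)\in R_v$. The vector $y-x$ is a limit point of $(x(L)-x(0))/L$, so all its entries equal one real number $\mu$. If the pace is $[\lambda,\lambda]$, then $\mu=\lambda$. Concatenating shifted copies of a finite trajectory from $x$ to $\mu+x$ gives a $v$-periodic trajectory of period $\mu$.

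Conversely, a $v$-periodic trajectory of period $\mu$ is delay-bounded and has pace $[\mu,\mu]$. Hence the periods form the set $[\lambda_{\min},\lambda_{\max}]\cap\mathbb R$. By Proposition 5, this set is non-empty iff the SLDI is boundedly consistent under $v^\omega$. ∎

With a single mode, Proposition 8 also decides consistency of a P-time event graph with $n$ transitions, at most one initial token per place and loose initial conditions. It takes time $O(n^3\log n)$, compared with $O(n^5)$ in [5].

### 3.4 Analysis of schedules known in advance

For $f,f'\in\{-1,0,1\}^n$, define
$$\omega_e(f,f')=\inf\{f'\cdot y-f\cdot x\mid (x,y)\in Z(T_e)\}\in\mathbb R_{\max}.$$
For $s\in\{-1,0,1\}$, let $\mathcal F_s$ be the graph whose nodes are the pairs $(q,f)$ with $\sum_if_i=s$. Each $e:q\to r$ contributes an arc $(q,f)\to(r,f')$ of weight $\omega_e(f,f')$ whenever this value is finite.

If a path of weight $\Omega$ from $(q,f)$ to $(r,f')$ follows the arcs $e_{j+1},\ldots,e_k$ of a run, then all samples along that run satisfy
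$$f'\cdot x(k)-f\cdot x(j)\ge\Omega.\tag{6}$$

**Proposition 9.** *Suppose that all $Z(T_e)$ are non-empty. The following are equivalent:*

1. *the SLDI is boundedly consistent under every generated schedule;*
2. *$\mathcal F_0$ has no positive circuit, and no positive path between nodes with $f=0$;*
3. *a delay-bounded policy exists.*

*In that case, (2) holds for the class of all policies with $\lambda_{\min}=\operatorname{mcm}(\mathcal F_1)$ and $\lambda_{\max}=-\operatorname{mcm}(\mathcal F_{-1})$.*

*Proof.* Clearly 3 implies 1. Assume 1. A positive path between nodes with $f=0$ contradicts (6). Along a delay-bounded trajectory, $f\cdot x(k)=s\,x_1(k)+O(1)$ whenever $\sum_if_i=s$. Apply (6) to a run that eventually repeats a circuit of $\mathcal F_s$. For $s=0$, this excludes positive circuits, so 2 holds. For $s=\pm1$, it proves the necessity of (2).

Now assume 2, and take any reals $\beta\le\alpha$ satisfying (2). We construct a tight sampled policy of pace $[\beta,\alpha]$; by Proposition 5, this finishes the proof.

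Put $\gamma_0=0$, $\gamma_1=\alpha$ and $\gamma_{-1}=-\beta$. No circuit of $\mathcal F_s$ has mean above $\gamma_s$. Hence there is $K\ge2nW+|\alpha|+|\beta|$ such that every path of length $\ell$ in $\mathcal F_s$ has weight at most $K+\ell\gamma_s$. Let $M=3K$.

Fix a run, and form a multigraph with nodes $(k,i)$, arranged in layers $k\ge0$. *Step* $t\ge1$ consists of the arcs of $\mathcal G(T_{e_t})$ placed on layers $t-1$ and $t$, together with *jumps* of weight $-M$ between all ordered pairs of these $2n$ nodes. Arcs of different steps are regarded as distinct.

Let $\pi$ be an elementary path from layer $j$ to layer $k$, or an elementary circuit, in which case put $j=k$. Choose $L$ so that $\pi$ lies in layers below $L$. For $1\le t\le L$, count only the arcs of $\pi$ in step $t$, and define

- $f_t$ as the vector of out-degrees minus in-degrees on layer $t-1$;
- $f'_t$ as the vector of in-degrees minus out-degrees on layer $t$.

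Both vectors lie in $\{-1,0,1\}^n$. Both sum to the net number $s_t$ of crossings from layer $t-1$ to layer $t$. This number is $1$ for $j<t\le k$, it is $-1$ for $k<t\le j$, and it is $0$ otherwise. Moreover, $f'_t=f_{t+1}$ unless $\pi$ is a path with an endpoint in layer $t$.

Call a step *marked* if $\pi$ uses one of its jumps, and let $m$ be the number of marked steps. A step contains at most $2n$ arcs of $\pi$. A marked step therefore contributes at most $2nW-M\le\gamma_{s_t}-2K$ to the weight of $\pi$. In an unmarked step, adding the inequalities represented by the arcs of $\pi$ shows that their total weight is at most $\omega_{e_t}(f_t,f'_t)$. In particular, this value is finite.

If $\pi$ is a circuit and $m=0$, its steps form a path of $\mathcal F_0$ with $f_1=f'_L=0$. Its weight is then at most $0$ by 2. If $\pi$ is a circuit and $m\ge1$, the unmarked steps form at most $m+1$ paths of $\mathcal F_0$. Its weight is then at most $(m+1)K-2mK\le0$. So the multigraph has no positive circuit.

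If $\pi$ is a path, the unmarked steps form at most $m+3$ paths in the graphs $\mathcal F_s$. Hence
$$
\operatorname{weight}(\pi)\le3K+\sum_t\gamma_{s_t}=
\begin{cases}3K+(k-j)\alpha,&j\le k,\\ 3K+(k-j)\beta,&j>k.\end{cases}\tag{7}
$$
As there is no positive circuit, (7) also holds for non-elementary paths.

Let $x_i(k)$ be the supremum of $j\beta+\operatorname{weight}(\pi)$ over all $j$ and all paths $\pi$ from layer $j$ to $(k,i)$, including the empty path. By (7),
$$k\beta\le x_i(k)\le k\alpha+3K.$$
Appending an arc to a path shows that these values satisfy the constraint of every arc, jumps included. Since $K$ does not depend on the run, we have a tight sampled policy of pace $[\beta,\alpha]$. ∎

The equivalence in [1] between bounded consistency and periodic trajectories now extends as follows.

**Corollary 10.** *Let $\mathcal H$ be strongly connected. The SLDI is boundedly consistent under every generated schedule iff, for the label $v$ of every closed path with at most $3^n|Q|$ arcs, it has a $v$-periodic trajectory of some real period.*

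*Proof.* Each such $v^\omega$ is a suffix of a generated schedule, so necessity follows from Section 3.3. Conversely, the condition makes all $R_{v_e}$ non-empty, and by (6) it excludes positive elementary circuits of $\mathcal F_0$. A path between nodes with $f=0$ can be closed with arcs of weight $\omega_e(0,0)=0$. Hence condition 2 of Proposition 9 holds. ∎

**Proposition 11.** *Deciding whether an SLDI with three modes and integer data is boundedly consistent under every schedule is PSPACE-hard.*

*Proof.* It is PSPACE-complete to decide whether deterministic finite automata $\mathcal A_1,\ldots,\mathcal A_p$ over $\{\mathsf a,\mathsf b\}$ accept a common string [14]. Take as events all their states, assumed disjoint, and two further events $r_i,s_i$ for each $i$. Let $\iota_i$ be the initial state of $\mathcal A_i$, with $\iota_{p+1}=\iota_1$, and let $\delta$ denote the transition maps. A prime indicates an event of the next dater. The graphs $\mathcal G(T_{\mathsf z})$ have the following arcs.

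- For $\mathsf z\in\{\mathsf a,\mathsf b\}$: $y\to\delta(y,\mathsf z)'$ for each state $y$, and $r_i'\to r_i$ for each $i$.
- For $\mathsf z=\mathsf c$ and each $i$: $y\to r_i$ for each accepting state $y$ of $\mathcal A_i$, as well as $r_i'\to s_i$ and $s_i\to\iota_{i+1}'$.

The arc $s_p\to\iota_1'$ has weight 1, and all other arcs have weight 0.

Cut the constraint graph of a schedule $w$ at every layer $k$ with $w_{k+1}=\mathsf c$. Assign the nodes $s_i$ of that layer to the later piece and its other nodes to the earlier piece. No arc joins different pieces, and each piece has at most one arc of weight 1.

A path leaving the head of that arc must follow $\mathcal A_1$ up to the next $\mathsf c$. It continues only if $\mathcal A_1$ accepts, in which case it returns along $r_1$ and starts $\mathcal A_2$, and so on. Thus a positive circuit exists iff $w$ contains a factor $\mathsf cu\mathsf c$ with $u$ accepted by all the automata. Such a schedule has no trajectory.

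If there is no positive circuit, give value 1 to all nodes reachable from the head of an arc of weight 1, and value 0 to the others. This is a delay-bounded trajectory. Hence the SLDI is boundedly consistent under every schedule iff the automata accept no common string. ∎

*Proof of Theorem 4(c).* Each $\omega_e(f,f')$ is the value of the dual of a minimum cost flow problem on $2n$ nodes. It can be computed in a number of operations polynomial in $n$ [15]. The graphs $\mathcal F_s$ have at most $3^n|Q|$ nodes and $9^n|E|$ arcs. The algorithms of Karp and Bellman–Ford therefore evaluate the condition and the thresholds of Proposition 9 in time $O(27^n|Q||E|)$.

A violation of condition 2 has a witness with at most $3^n|Q|$ arcs. For integer data, it can be guessed arc by arc in polynomial space. Savitch's theorem gives membership in PSPACE, and Proposition 11 gives hardness. ∎

## 4. Existence of a schedule

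So far, the schedule has been imposed on the plant. We now let it be chosen freely.

**Theorem 12.** *For SLDIs with integer data, consider the problem of deciding whether the SLDI is boundedly consistent under some schedule.*

*(a) If such a schedule exists, a periodic one does. The problem is recursively enumerable.*

*(b) The problem is decidable for $n\le2$.*

*(c) It is undecidable for every fixed $n\ge3$, even for SLDIs all of whose trajectories are non-decreasing.*

*Proof.* (a) Consider the graph on integer shapes that has an arc whenever some mode allows a step between integer daters of those shapes. Rounding a delay-bounded trajectory down gives one that visits finitely many integer shapes, so this graph has a circuit. Conversely, a circuit yields a periodic trajectory under a periodic schedule. Circuits can be enumerated.

(b) For $n=1$, the graph has one node. For $n=2$, write a step as $(0,d)\to(t,t+d')$. The variable $t$ occurs only with coefficients $\pm1$, so it can be eliminated exactly over the integers. This leaves, for each mode, inequalities $\epsilon d+\epsilon'd'\le c$ with $\epsilon,\epsilon'\in\{-1,0,1\}$.

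Fix the signs of $d$ and $d'$. Each non-trivial inequality then bounds $|d|$, $|d'|$, their difference or their sum by a constant. All these relations are first-order definable in $(\mathbb N_0,<)$; a bound on the sum defines a finite or cofinite set of pairs.

A circuit exists iff there is a non-empty finite set of shapes in which every element has a successor. Encode this set by two finite subsets of $\mathbb N_0$, one for each sign. The condition becomes a sentence of the weak monadic second-order theory of $(\mathbb N_0,<)$, which is decidable [16].

(c) It suffices to treat $n=3$, since further events can be constrained to equal event 1. We reduce from the halting problem for two-counter machines started with zero counters, using Minsky's prime-power encoding [17].

*A one-register program.* Encode counters $c_1,c_2$ after $j$ instructions by $m=2^{c_1}3^{c_2}5^j$. A non-halting instruction multiplies $m$ by some $\phi\in\{10,15,5,5/2,5/3\}$. The factor and the next instruction depend only on the current instruction and on $c=m\bmod30$. The factors $5/2$ and $5/3$ are used only when $2\mid c$ and $3\mid c$, respectively. These rules apply to every integer $m\ge1$, and they strictly increase it.

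For $m=30t+c$ we have $\phi m=(30\phi)t+\phi c$. Here $30\phi$ is a product of factors 2, 3 and 5, and $\phi c$ is a non-negative integer. An instruction can therefore be split into *phases*. The first divides by 30 and branches on the remainder. The following ones multiply by 2, 3 or 5, and the last of them also adds $\phi c$.

Each phase $s$ thus has a *type* $(p,p')$. It maps $m=pt+c$, with $0\le c<p$, to $p't+d$, where the integer $d\ge0$ and the next phase $s'$ depend only on $s$ and $c$. Replace the halting instruction by a *reset* phase, nominally of type $(1,2)$, which returns to the first phase with $m=1$.

Assign to each phase an ordering $(l,\mu,h)$ of the three events:

| Type | $(1,2)$ | $(1,3)$ | $(1,5)$ | $(30,1)$ | $(1,1)$ |
|---|---|---|---|---|---|
| Ordering | $(1,2,3)$ | $(2,1,3)$ | $(1,3,2)$ | $(2,3,1)$ | $(3,1,2)$ or $(3,2,1)$ |

The ordering determines the type. Type $(1,1)$ is used for idle phases, which leave $m$ unchanged. If the last event $h$ of a phase equals the first event of its successor, then $h\in\{1,2\}$, and we insert between them an idle phase whose last event is $3-h$. After these insertions, consecutive orderings $(l,\mu,h)$ and $(l',\mu',h')$ always satisfy $l'\ne h$. Number the phases $1,\ldots,K-1$.

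*The modes.* For an ordering $(l,\mu,h)$, define the gaps $u=x_\mu-x_l$ and $\bar u=x_h-x_\mu$. Phase $s$ with register $m$ is encoded, in the ordering of $s$, by
$$u=Km+s,\qquad\bar u=1.$$
Every mode has a guard on the current dater $x$, and sets each entry of the next dater $y$ to an entry of $x$ plus a constant. Such a mode has the form (1).

- Each ordering, of type $(p,p')$, has a *transfer* mode. Its guard is $u\ge pK+1$ and $\bar u\ge1$. It sets
$$y_l=x_l+pK,\qquad y_\mu=x_\mu,\qquad y_h=x_h+p'K.$$
- Each phase $s$ and remainder $0\le c<p$ have an *exit* mode. Its guard is $u=cK+s$ and $\bar u\ge1$, strengthened to $\bar u\ge K+1$ when $p=30$ and $c=0$. With $(l',\mu',h')$ the ordering of $s'$, it sets
$$y_{l'}=x_\mu+1,\qquad y_{\mu'}=x_h+Kd+s',\qquad y_{h'}=x_h+Kd+s'+1.$$
For the reset phase, it sets instead $y_{l'}=x_h$, $y_{\mu'}=x_h+K+s'$ and $y_{h'}=x_h+K+s'+1$.

Each guard implies $x_l<x_\mu<x_h$, and the guards are pairwise disjoint. Since $l'\ne h$, every mode satisfies $y\succeq x$.

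From the encoding of $(s,pt+c)$, exactly $t$ transfers occur, leading to $u=cK+s$ and $\bar u=p'tK+1$. The exit mode then produces the encoding of the next configuration. The only exception is a division phase with $m=0$, where no mode applies.

*Correctness.* If the machine halts, the encoding of the initial configuration recurs. This gives a periodic, hence delay-bounded, trajectory.

Suppose that it does not halt, and take an infinite trajectory from any real initial dater. Transfers decrease $u$ by at least $K$, so exits occur infinitely often. After the first exit, $u\ge1$ and $\bar u=1$ in the new ordering. At the second exit, therefore, $\bar u\in1+K\mathbb N_0$, and the resulting dater encodes a phase with a register value in $\mathbb N_0$.

From then on, the trajectory simulates the program. It resets at most once more, since a reset starts the non-halting computation. Eventually it executes only complete non-halting instructions with $m\ge1$, each of which increases $m$. Thus $u$ is unbounded, and the trajectory is not delay-bounded. ∎

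## 5. Practically-motivated example

Consider a forging press fed by a furnace. Jobs of types $\mathsf a$ and $\mathsf b$ occupy the press for at least $p_{\mathsf a}=2$ and $p_{\mathsf b}=10$ time units. Every billet must be heated for 10 to 12 time units immediately before being pressed.

Let $x_1(k)$ be the start of job $k+1$ on the press. Let $x_2(k)$ be the time at which the billet for the following job enters the furnace. If job $k+1$ has type $\mathsf z$, then
$$x_1(k+1)\ge x_1(k)+p_{\mathsf z},\qquad 10\le x_1(k+1)-x_2(k)\le12.$$
Thus $C_{\mathsf z}=D_{\mathsf z}=\mathcal E$ and
$$I_{\mathsf z}=\begin{bmatrix}p_{\mathsf z}&10\\-\infty&-\infty\end{bmatrix},\qquad P_{\mathsf z}=\begin{bmatrix}-\infty&-\infty\\-12&-\infty\end{bmatrix}.$$

Suppose that two jobs of type $\mathsf b$ never follow each other. The automaton has a loop $\mathsf a$ at the initial node 0, an arc $\mathsf b$ from 0 to 1, and an arc $\mathsf a$ from 1 to 0. The iteration of $\Phi$ stabilizes at
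$$S_q=\begin{bmatrix}-\infty&-\infty\\ \sigma_q&-2\end{bmatrix},\qquad \sigma_0=-2,\quad\sigma_1=-10.$$

For an arc $e:q\to r$ labeled $\mathsf z$, the matrix $U_eI_e$ is the max-plus product of the column $(0,\sigma_r)^\intercal$ and the row $(p_{\mathsf z},10)$. Along a closed path, this arc therefore contributes $\max(p_{\mathsf z},10+\sigma_q)$. The three arcs contribute 8, 10 and 2, respectively. Using these increments for $x_1$, with $x_2=x_1+\sigma_q$, gives a delay-bounded causal policy. The causal threshold is
$$\lambda_{\min}=\max\{8,(10+2)/2\}=8.$$

If the schedule is known in advance, one can take $x_1(k+1)=x_1(k)+p_{\mathsf z}$ and $x_2(k)=x_1(k+1)-10$. The threshold is then 6, attained by $(\mathsf{ba})^\omega$. Analyzing every periodic schedule separately thus suggests that 6 time units per job suffice. A controller that must load the furnace before learning the job type cannot guarantee fewer than 8.

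## 6. Final remarks

The cycle time analysis of [1] remains strongly polynomial when the fixed periodic schedule is replaced by an automaton and decisions are causal. The feedback (4) provides the corresponding controller. Choosing the schedule is much harder: by Theorems 4(b) and 12, no computable function of an integer SLDI bounds the length of a shortest $v$ under whose repetition it is boundedly consistent.

Causality here refers to the order in which arcs are revealed. Models in which information arrives at prescribed clock times are not covered. We also leave open whether the factor $n^5$ in Theorem 4(a) can be brought down to the near-cubic bound of the periodic case, and how few modes suffice for undecidability with three events.
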